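# Conditional Value-at-Risk Minimization in Noisy Markov Decision Processes with Rare Revisits: Generic Uniqueness and Exact Computation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper deals with the exact minimization of the conditional value-at-risk (CVaR) of the discounted total reward in a finite Markov decision process, alone or with a weight on the mean. We assume a bound on the discounted number of revisits to a state. It always holds when the discount factor is below 1/2. For any discount factor it holds when all cycles are long enough or, if the mean has positive weight, when all transition probabilities are small enough.

Under this bound, for almost every reward function, one rule with finitely many thresholds gives optimal policies for all risk levels. Suppose also that no cycle can be traversed with certainty. Then, for almost every reward function, every optimal policy is deterministic, and it is unique at all but countably many levels. For pure CVaR these two statements hold until the tail becomes avoidable. Outside a countable set of levels, an algorithm that reads the real data to finite precision finds exactly optimal actions with almost surely finite total work. The constant 1/2 is sharp: for every rational discount factor above it, uniqueness can fail on an open set of rewards and levels, and no such algorithm exists.

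**Keywords:** Markov decision processes, conditional value-at-risk, discounted case, threshold policy, generic uniqueness, exact algorithm

## 1 Introduction and Notation

Conditional value-at-risk (CVaR) is convenient in sequential problems because of the minimization formula of Rockafellar and Uryasev [12]. For finite discounted Markov decision processes (MDPs), Yang [15] used continuity and compactness to show that a deterministic CVaR-optimal policy exists, and left an algorithm for finding one to future work. Bäuerle and Ott [2] obtained an optimal policy by adding a real budget to the state, as had been done for target-level criteria [14]. The budget space is a continuum, and discretizing it gives approximate optimality; see [10] for a recent treatment. The alternative recursion on risk levels [5] can be suboptimal [7]. Exact algorithms are known for reachability and mean payoff [8] and for stochastic shortest paths [9], while sums of integer weights lead to Positivity-hardness [11]. For the infinite-horizon discounted problem we know of no earlier finite description, uniqueness theorem or exact algorithm.

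The obstacle is ties. Approximate values identify an optimal action when it is strictly better than the others, so uniqueness is the traditional hypothesis in infinite-horizon optimization [3, 13]. Here a fixed, finite set of rewards must break the ties at infinitely many histories. Moreover, the optimal initial budget depends on those rewards, so it cannot be treated as a generic number. We overcome both difficulties for almost all rewards, under conditions (R) and (N) below. First, the ties lie on Lipschitz graphs, which makes them finitely many and transversal. Second, an optimal budget is repelled from every transversal tie. Our count of thresholds is in the spirit of the bound on Pareto-optimal knapsack solutions in [4]. A comparison between one present action and its discounted future uses also gives the indexability of restless bandits for discount factors below 1/2 [1].

We use two known results. For a bounded reward $X$ and $\gamma\in(0,1)$, let $\mathrm{CVaR}_\gamma(X)=(1-\gamma)^{-1}\int_\gamma^1F_{-X}^{-1}(p)\,dp$.

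**Proposition 1.1** [12] *With $L=-X$,*
$$(1-\gamma)\mathrm{CVaR}_\gamma(X)=\min_{b\in\mathbb R}\{(1-\gamma)b+E(L-b)^+\}.$$
*The minimizers are the $\gamma$-quantiles, that is, the $b$ with $P(L>b)\le1-\gamma\le P(L\ge b)$.*

**Proposition 1.2 (Area formula)** [6] *Let $\psi$ be a real Lipschitz function on an open set $O\subset\mathbb R$. Then $\psi'$ exists almost everywhere, and for measurable $E\subset O$,*
$$\int_{\mathbb R}\#\{\xi\in E:\psi(\xi)=\lambda\}\,d\lambda=\int_E|\psi'(\xi)|\,d\xi .$$

The MDP has a finite state set $S$, nonempty action sets $A(i)$ contained in a finite set $A$, transition probabilities $q_{ij}(a)$, rewards $r(i,a)$ and a discount factor $\beta\in(0,1)$. The state and action at time $t$ are $X_t$ and $\Delta_t$, and the initial distribution is $\nu$. The class $\Pi$ consists of all randomized history-dependent policies. We use the costs $c=-r$ and the loss
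$$L=\sum_{t\ge0}\beta^tc(X_t,\Delta_t).$$
An increasing affine change of $c$ does not affect optimality. We therefore take every cost in $(0,1)$, so that $0\le L\le M:=1/(1-\beta)$. "Almost every $c$" refers to Lebesgue measure.

Fix $\kappa\ge0$. A policy is *risk-optimal* if it minimizes
$$J_\gamma(\pi)=\kappa E^\nu_\pi L+(1-\gamma)\mathrm{CVaR}_\gamma(-L).$$
The case $\kappa=0$ is the problem of [15]. Put $u(x)=\kappa x+x^+$. This function is nondecreasing, subadditive and positively homogeneous. By Proposition 1.1,
$$J_\gamma(\pi)=\min_{b\in\mathbb R}\{(1-\gamma+\kappa)b+E^\nu_\pi u(L-b)\}.\tag{1}$$

Let $N_i=\sum_{t\ge1}\beta^t\mathbf 1\{X_t=i\}$. Neither of our two conditions involves the rewards.

**(R) Rare revisits.** There is $\theta\in[0,1)$ such that $E^i_\pi u(N_i-\theta)\le0$ for all $\pi\in\Pi$ and all $i$ with $|A(i)|\ge2$.

**(N) Noise.** There is no cycle $i_0,\dots,i_m=i_0$, $m\ge1$, with actions $a_k$ such that $q_{i_ki_{k+1}}(a_k)=1$ for all $k<m$.

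Condition (R) holds in each of the following cases.

- **(a)** No state can recur in fewer than $g$ steps, and $\beta^g<1/2$. Then $N_i\le\theta:=\beta^g/(1-\beta^g)<1$. With $g=1$ this covers every MDP with $\beta<1/2$.
- **(b)** $\kappa>0$ and $\max q_{ij}(a)<\kappa(1-\beta)/(1+\kappa)$. Then $Eu(N_i-\beta)\le(1+\kappa)EN_i-\kappa\beta<0$. Condition (N) holds as well.

Section 2 proves finiteness of the thresholds under (R), and uniqueness under (R) and (N). Section 3 gives the algorithm and shows that the constant 1/2 cannot be raised.

## 2 Thresholds and Uniqueness

For a *budget* $y\in\mathbb R$, let $V(i,y)=\inf_\pi E^i_\pi u(L-y)$. Let $Q(i,y,a)$ be the same infimum over policies whose first action is $a$. Both functions are nonincreasing in $y$ and Lipschitz in $(y,c)$. The budget process started at $y$ is
$$Y_0=y,\qquad Y_{t+1}=\big(Y_t-c(X_t,\Delta_t)\big)/\beta .$$
The first lemma is the recursion of [2], in the form that we need.

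**Lemma 2.1** *We have $V(i,y)=\min_aQ(i,y,a)$ and*
$$Q(i,y,a)=\beta\sum_jq_{ij}(a)V\big(j,(y-c(i,a))/\beta\big).\tag{2}$$
*For every $\pi\in\Pi$,*
$$E^i_\pi u(L-y)=V(i,y)+E^i_\pi\sum_{t\ge0}\beta^t\big[Q(X_t,Y_t,\Delta_t)-V(X_t,Y_t)\big].\tag{3}$$
*Thus $\pi$ attains $V(i,y)$ if and only if it almost surely uses only minimizers of $Q$.*

Proof: The first two formulas follow by conditioning on the first step and using the homogeneity of $u$. If $L_t\in[0,M]$ is the loss counted from time $t$, then
$$L-y=\beta^t(L_t-Y_t).\tag{4}$$
Hence $|\beta^tV(X_t,Y_t)-u(L-y)|\le(1+\kappa)M\beta^t$. Telescoping (2) gives (3). □

Let $W$ be the unique solution of the worst-case equations
$$W(i)=\min_aW(i,a),\qquad W(i,a)=c(i,a)+\beta\max\{W(j):q_{ij}(a)>0\}.$$

**Lemma 2.2** (i) *A policy from $i$ with first action $a$ and $L\le y$ almost surely exists if and only if $y\ge W(i,a)$. For $\kappa=0$ this is equivalent to $Q(i,y,a)=0$.*

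(ii) *For almost every $c$, each $W(i,\cdot)$ has a unique minimizer $f^W(i)$.*

Proof: (i) Using $a$ and then minimizers of $W$ gives $L\le W(i,a)$. Conversely, under any policy starting with $a$, there is a positive probability that the first $t$ transitions all lead to maximizing successors. On that event $L\ge W(i,a)-\beta^tM$. The last assertion follows because $Q$ is attained.

(ii) Suppose that $a\ne a'$ both minimize $W(i,\cdot)$. Fix a minimizing action at every other state, and a maximizing successor for every state-action pair. Follow these choices from $i$, once using $a$ at every visit to $i$ and once using $a'$. Both paths have loss $W(i)$. The coefficient of $c(i,a)$ is at least 1 in the first loss and is 0 in the second. So $c$ lies on one of finitely many hyperplanes. □

For $i\in S$ and $a\ne a'$ in $A(i)$, write $D(y)=Q(i,y,a)-Q(i,y,a')$. A *tie* is a zero $\tau$ of $D$, where for $\kappa=0$ we also require $Q(i,\tau,a)>0$. A tie is *transversal* if $D(y)/(y-\tau)$ has constant sign and is bounded away from zero for $y\neq\tau$ near $\tau$. Since $D$ is constant on $(-\infty,0]$ and on $[M,\infty)$, transversal ties lie in $(0,M)$.

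**Lemma 2.3** *Assume* (R). *Fix $i$, $a\ne a'$, and all costs except $\lambda=c(i,a)$. For almost every $\lambda$ all ties are transversal. Their number $n(\lambda)$ satisfies*
$$\int_0^1n(\lambda)\,d\lambda\le\frac{2(M+1)}{1-\theta}.$$

Proof: Write $F_1(y,\lambda)=Q(i,y,a)$ and $F_2(y,\lambda)=Q(i,y,a')$. Raise $\lambda$ by $\delta\ge0$. The loss rises by at least $\delta$ when the first action is $a$, and by at most $\delta N_i$ when it is $a'$. Also,
$$u(L+\delta N_i-y-\theta\delta)\le u(L-y)+\delta u(N_i-\theta).$$
Taking expectations and infima, and using (R), we get
$$F_1(y+\delta,\lambda+\delta)\ge F_1(y,\lambda),\qquad F_2(y+\theta\delta,\lambda+\delta)\le F_2(y,\lambda).\tag{5}$$

Put $m=\kappa$ if $\kappa>0$, and $m=F_1(y,\lambda)/(M+|y|)$ if $\kappa=0$. Then $m$ is continuous, and the ties are the points where $F_1=F_2$ and $m>0$. Every policy starting with $a$ has $\kappa+P(L>y)\ge m$. Therefore
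$$F_1(y-\varepsilon,\lambda)\ge F_1(y,\lambda)+m\varepsilon\qquad(\varepsilon\ge0).\tag{6}$$

Set $w=(1-\theta)/2$ and introduce the coordinate $\xi=y-(1+\theta)\lambda/2$. Let $d(\xi,\lambda)$ denote $F_1-F_2$ in these coordinates. If $|\xi'-\xi|\le w\delta$, then the budget $y'$ of the point $(\xi',\lambda+\delta)$ lies in $[y+\theta\delta,y+\delta]$. By (5),
$$F_2(y',\lambda+\delta)\le F_2(y,\lambda),\qquad F_1(y',\lambda+\delta)\ge F_1(y'-\delta,\lambda).$$
Together with (6) this gives, for $|\xi'-\xi|\le w\delta$,
$$d(\xi',\lambda+\delta)\ge d(\xi,\lambda)+m(\xi,\lambda)\big(w\delta-|\xi'-\xi|\big).\tag{7}$$
Consequently any two ties satisfy $w|\lambda-\lambda'|\le|\xi-\xi'|$. So the ties form the graph of a $(1/w)$-Lipschitz function $\psi$ on some set $O$.

On a small rectangle around a tie we have $m\ge m_0>0$. By (7), $d$ increases there in $\lambda$ at rate at least $m_0w$. The intermediate value theorem shows that $O$ is open. Moreover, near the tie, $d(\xi,\lambda)$ has the sign of $\lambda-\psi(\xi)$ and
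$$|d(\xi,\lambda)|\ge m_0w|\lambda-\psi(\xi)|.$$
Hence a tie is transversal whenever $\psi'$ exists there and is nonzero.

Apply Proposition 1.2 to the set where $\psi'$ is zero or does not exist. Its image is null, which proves the first assertion. Transversal ties have $\xi\in(-1,M)$. Applying the proposition to $O\cap(-1,M)$ gives $\int n(\lambda)\,d\lambda\le(M+1)/w$. □

Call $c$ *regular* if there are finitely many ties, all transversal, and $f^W$ is unique. For regular $c$, call $(i,y)$ *safe* if $\kappa=0$ and $y>W(i)$. From a safe position the loss can be kept below the budget with certainty. Define
$$A^*(i,y)=\begin{cases}\{f^W(i)\}&\text{if }(i,y)\text{ is safe},\\ \arg\min_aQ(i,y,a)&\text{otherwise}.\end{cases}$$
By Lemma 2.2, $A^*$ always consists of minimizers of $Q$, and for $\kappa=0$ the two formulas agree at $y=W(i)$. Thus $A^*$ has a closed graph. The same lemma shows that every zero of $D$ at a position that is not safe is a tie. So $A^*(i,\cdot)$ is a constant singleton on each interval free of ties.

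Let $f^*(i,y)\in A^*(i,y)$ be the right-continuous selection, and call its jump points *thresholds*. Let $\pi^b$ be the policy $\Delta_t=f^*(X_t,Y_t)$ with $Y_0=b$. Finally, put
$$G_\gamma(b)=(1-\gamma+\kappa)b+\sum_i\nu(i)V(i,b),\qquad B(\gamma)=\arg\min_{b\in\mathbb R}G_\gamma(b).$$
By (1) and Lemma 2.1, $B(\gamma)$ is a nonempty subset of $[0,M]$, and $\min G_\gamma=\min J_\gamma$.

**Theorem 2.1** *Assume* (R). *Almost every $c$ is regular. For such $c$, the rule $f^*$ has finitely many thresholds, and $\pi^b$ is risk-optimal for every $\nu$, every $\gamma$ and every $b\in B(\gamma)$. If the costs are independent with densities at most $\phi$, the expected total number of thresholds is at most*
$$\frac{\phi\,|S|\,|A|^2(M+1)}{1-\theta}.$$

Proof: The set of costs with a nontransversal tie, and the set with at least a given number of ties, are projections of Borel sets. Hence they are Lebesgue measurable. Fubini's theorem and Lemmas 2.2 and 2.3 give regularity. Every threshold is a tie, so the bound follows by summing Lemma 2.3 over states and unordered pairs of actions. Optimality follows from (1) and (3). □

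The exceptional rewards cannot be dispensed with, whatever $\beta$ is.

**Example 2.1** Let $\kappa=0$. We use unnormalized rewards and a single decision state, which is never revisited. Let $P(K=k)=2^{-k-1}$ for $k\ge0$; a waiting state produces such a delay. The first action yields the total reward $\beta^K$. The second yields $\beta^{K+1/2}$ with probability $2^{-1/2}$, and 1 otherwise. At the budget $-x$, with $0<x\le1$, their values are
$$g_1(x)=E(x-\beta^K)^+,\qquad g_2(x)=\sqrt{\beta/2}\;g_1(x/\sqrt\beta).$$
Since $g_1(\beta x)=(\beta/2)g_1(x)$ for $x\le1/\beta$,
$$(g_1-g_2)(\sqrt\beta\,x)=-\sqrt{\beta/2}\,(g_1-g_2)(x).$$
As $g_1(1)<g_2(1)$ or $g_1(1)>g_2(1)$ may occur, we only note that $g_1-g_2$ is not identically zero on $(0,1)$, because the two functions have different kinks. The optimal action therefore changes infinitely often.

We next show that an optimal budget never meets a threshold. Call a regular $c$ *strongly regular* if no deterministic stationary policy has an almost surely constant loss from any initial state. Put
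$$T=\min\{t:Y_t\notin[-1,M+1]\}.$$

**Lemma 2.4** *Under* (R) *and* (N), *almost every $c$ is strongly regular. For strongly regular $c$ there are $C,\eta>0$ and $\rho<1$ such that, for every $\nu$ and $b$, the policy $\pi^b$ satisfies*
$$P(T>t)\le C\rho^t\quad(t\ge0),\qquad P(|L-b|\le\varepsilon)\le C\varepsilon^\eta\quad(\varepsilon>0).\tag{8}$$

Proof: Suppose that a deterministic stationary policy $f$ has constant loss from some state. By (N), it reaches a state with two possible successors $j\ne j'$. Its vector of expected losses $v_f=(I-\beta q_f)^{-1}c_f$ must then satisfy $v_f(j)=v_f(j')$. The map $c_f\mapsto v_f$ is invertible, so this defines a proper hyperplane. The first assertion follows.

Let $K_0=S\times[-1,M+1]$. Let $K_{n+1}$ consist of the $(i,y)\in K_0$ for which some $a\in A^*(i,y)$ satisfies
$$\big(j,(y-c(i,a))/\beta\big)\in K_n\quad\text{whenever }q_{ij}(a)>0.$$
These sets are compact and decreasing. Suppose that their intersection contains a point $(i,y)$. Since $A$ is finite, some policy using only actions in $A^*$ keeps the process in that intersection forever. By (4) it has $L=y$ almost surely. Hence $V(i,y)=0$ and $y\ge W(i)$.

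If $\kappa=0$, this policy follows $f^W$, because $f^W$ preserves $Y_t\ge W(X_t)$. If $\kappa>0$, then under $f^W$ we have $L\le y$ and $\kappa E(L-y)\ge V(i,y)=0$. In both cases $f^W$ has the constant loss $y$, a contradiction.

Therefore $K_n=\emptyset$ for some $n$. Let $q_0$ be the least positive transition probability. By induction on $k$, from any position outside $K_k$ the process is outside $K_0$ within $k$ steps with probability at least $q_0^k$. Taking $k=n$ and iterating proves the first bound in (8). By (4), $T\le t$ implies $|L-b|>\beta^t$, which gives the second. □

**Lemma 2.5** *Let $c$ be strongly regular and fix $\nu$. There is $\varepsilon_0\in(0,1)$ such that, for every $\gamma$ and every $b\in B(\gamma)$, the following holds. If a history $h_t$ has positive probability under $\pi^b$ and ends at a position $(i,y)$ that is not safe, then*
$$Q(i,y,a')-V(i,y)\ge\varepsilon_0^{\,t+1}\quad\text{for all }a'\ne f^*(i,y).$$

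Proof: Choose $k,\zeta>0$ so that each of the finitely many functions $D$ has two properties:

- within distance $2\zeta$ of a tie $\tau$, we have $|D(x)|\ge2k|x-\tau|$, with opposite signs on the two sides;
- at every other position that is not safe, $|D|>k\zeta$.

Transversality gives the first property. The second follows by compactness after decreasing $k$, since $D$ is constant on each side of $[0,M]$.

Let $a=f^*(i,y)$ and $D=Q(i,\cdot,a)-Q(i,\cdot,a')$. Suppose that $|D(y)|\le k\varepsilon$ for some $\varepsilon\in(0,\zeta]$. Then $y$ is within $\varepsilon/2$ of a tie. So at one of the two points $x=y\pm\varepsilon$,
$$Q(i,x,a)-V(i,x)\ge D(x)\ge k\varepsilon.\tag{9}$$

Keep the policy $\pi^b$ fixed and put
$$\Gamma(b')=(1-\gamma+\kappa)b'+E^\nu_{\pi^b}u(L-b').$$
Then $\Gamma(b')\ge G_\gamma(b')\ge G_\gamma(b)=\Gamma(b)$. Let $\delta=\beta^t\varepsilon$, and let $p$ be the probability of $h_t$. The budget process started at $b\pm\delta$ equals $y\pm\varepsilon$ at $h_t$. By (3) and (9), for one of the two signs,
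$$\Gamma(b\pm\delta)\ge G_\gamma(b\pm\delta)+pk\delta.$$
It follows from this and (8) that
$$pk\delta\le\Gamma(b+\delta)+\Gamma(b-\delta)-2\Gamma(b)=E(\delta-|L-b|)^+\le C\delta\varepsilon^\eta.$$

This is impossible for $\varepsilon=\min\{\zeta,(pk/(2C))^{1/\eta}\}$. For that $\varepsilon$ we therefore have $|D(y)|>k\varepsilon$. Finally, $p\ge p_0^{\,t+1}$, where $p_0$ is the least positive entry of $\nu$ and $q$. This gives the stated bound. □

**Theorem 2.2** *Assume* (R) *and* (N). *For every strongly regular $c$, hence for almost every $c$, and for every $\nu$, the following hold.*

(i) *For every $\gamma$, each risk-optimal policy agrees almost surely with some $\pi^b$, $b\in B(\gamma)$, until the position first becomes safe.*

(ii) *The set $B(\gamma)$ is a single point for all but countably many $\gamma$.*

*Thus every risk-optimal policy is deterministic, and it is unique outside countably many levels, up to null histories and, for $\kappa=0$, up to its behavior from the first safe position on.*

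Proof: (i) Let $\pi$ be risk-optimal and let $b$ attain (1). Then $b\in B(\gamma)$, and by (3) $\pi$ almost surely uses minimizers of $Q$. As long as it has agreed with $\pi^b$ and the position is not safe, Lemma 2.5 leaves only one minimizer. Induction on time proves (i).

(ii) The function
$$\Psi(\gamma)=\min_{0\le b\le M}G_\gamma(b),\qquad\gamma\in\mathbb R,\tag{10}$$
is concave, and $-b$ is a supergradient at $\gamma$ for each $b\in B(\gamma)$. A concave function is differentiable outside a countable set. □

Although the optimal value is continuous in $\gamma$, the optimal value-at-risk can jump in every interval of levels.

**Corollary 2.1** *Let $c$ be strongly regular and let all $q_{ij}(a)$ be positive. If $f^*$ has no threshold, one stationary policy is risk-optimal for all $\nu$ and $\gamma$. Otherwise, for every $\nu$, the levels at which $B(\gamma)$ has more than one point are dense in $(0,1)$.*

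Proof: The first statement follows from Theorem 2.1. For the second, let $\tau$ be a threshold at a state $j$. Suppose that $B(\gamma)=\{b(\gamma)\}$ on an open interval. Then $b(\gamma)$ is continuous. By Proposition 1.1 and (8), $P(L>b(\gamma))=1-\gamma$ under $\pi^{b(\gamma)}$. So $b(\cdot)$ is injective, and its range is an open interval $I$.

By Lemma 2.5, no $\pi^b$ with $b\in I$ meets a threshold. Since $I$ is connected, induction on time shows that all these policies agree on histories of positive probability. Their common loss has $P(L\in I)>0$. Take a path with loss in $I$ whose finite parts have positive probability. For large $t$,
$$b=\sum_{s<t}\beta^sc(x_s,a_s)+\beta^t\tau\in I.$$
The history $(x_0,a_0,\dots,a_{t-1},j)$ has positive probability under $\pi^b$ and ends at $(j,\tau)$, a contradiction. □

## 3 Further Results

An algorithm in this section receives the finite sets, the support of $q$, and the information whether $\kappa=0$. It may request rational approximations, with error below $2^{-n}$, of the real data $q,c,\beta,\kappa,\gamma,\nu$. It observes the states as they occur and must output an action after each one. Work is counted in bit operations. Once it has announced a stationary rule for all later times, its work ends.

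**Theorem 3.1** *There is one algorithm with the following properties. Assume* (R) *and* (N), *let $c$ be strongly regular, and fix $\nu$.*

(i) *Whenever $B(\gamma)=\{b\}$, hence for all but countably many $\gamma$, it outputs the action of the risk-optimal policy $\pi^b$ at every history of positive probability. Its total work is almost surely finite.*

(ii) *For almost every $\gamma$ there are $C_1,\eta_1>0$, depending on the data, such that the work at time $t$ is at most $C_1^{\,t+1}$ and*
$$P(\text{total work}>x)\le C_1x^{-\eta_1}\qquad(x\ge1).$$

Proof: *Computing values.* Iterating (2) $n$ times from $u(-y)$ approximates $V$ and $Q$ with error at most $(1+\kappa)M\beta^n$. For fixed data and bounded $y$, accuracy $\varepsilon$ therefore costs $\varepsilon^{-O(1)}$ operations. The same is true of $W$.

*Enclosing $b$.* The function $G_\gamma$ is 1-Lipschitz. Evaluate it within $\varepsilon$ on an $\varepsilon$-dense grid in $[0,M]$. Retain the points whose computed value is within $3\varepsilon$ of the least one. The convex hull of their closed $\varepsilon$-neighborhoods contains $b$. Each retained point $b'$ satisfies
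$$G_\gamma(b')\le G_\gamma(b)+6\varepsilon.\tag{11}$$
Since the minimizer is unique, these intervals shrink to $b$.

*Stationary rules.* Let $f^-(i)$ be the minimizer of $Q(i,-1,\cdot)$, which is unique by regularity. Put $U=W$ and $f^+=f^W$ if $\kappa=0$. Put $U\equiv M$ and $f^+=f^-$ if $\kappa>0$. Both rules consist of strict minimizers, so they are found in finite time. Once $Y_t<0$, this inequality persists and $\pi^b$ follows $f^-$. Once $Y_t>U(X_t)$, this inequality persists and $\pi^b$ follows $f^+$.

*The step at time $t$.* For $\varepsilon=1/4,1/8,\dots$, enclose $Y_t$, $U(X_t)$ and all $Q(X_t,Y_t,a)$ in intervals of length at most $\varepsilon$. In each round apply these tests in order, and stop at the first that succeeds.

1. If the intervals show that $Y_t<0$, announce $f^-$.
2. If they show that $Y_t>U(X_t)$, announce $f^+$.
3. If they show that one action strictly minimizes $Q$, output it.

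Every output agrees with $\pi^b$. At a position that is not safe, Lemma 2.5 shows that the loop stops once $\varepsilon<\varepsilon_0^{\,t+1}/2$. For safe positions, there is $\zeta'>0$ such that $f^W(i)$ beats all other actions by at least $\zeta'$ on $[W(i),W(i)+\zeta']$. So test 2 or test 3 succeeds once $\varepsilon<\zeta'/2$. If no rule has been announced before time $T$, test 1 or test 2 succeeds in the first round at that time. Lemma 2.4 now proves (i).

For (ii), the concave Lipschitz function $\Psi$ in (10) has a second-order expansion at almost every $\gamma$. At such a level there is $C_2>0$ with
$$\Psi(\gamma+s)\ge\Psi(\gamma)-bs-C_2s^2\qquad(s\in\mathbb R).$$
For $b'\in[0,M]$ we have $G_\gamma(b')\ge\Psi(\gamma+s)+sb'$. Taking $s=(b'-b)/(2C_2)$ gives
$$G_\gamma(b')\ge G_\gamma(b)+(b'-b)^2/(4C_2).$$
By (11), enclosing $b$ within $\delta$ costs $\delta^{-O(1)}$ operations. The step at time $t\le T$ needs only $\delta$ of order $\beta^t\varepsilon_0^{\,t+1}$, so its work is at most exponential in $t+1$. The total work is then at most exponential in $T+1$, and (8) gives the tail bound. □

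**Corollary 3.1** *The conclusions of Theorems 2.1, 2.2 and 3.1 hold for almost all rewards in each of the following settings.*

(i) *$\beta<1/2$, $\kappa\ge0$, and $q$ satisfies* (N). *If $|S|\ge2$, this includes almost every $q$.*

(ii) *$\beta$ is arbitrary, $\kappa\ge0$, $q$ satisfies* (N), *and rewards may depend on time modulo $g$, where $\beta^g<1/2$. Here "almost all" refers to the space of such periodic rewards, and $|S|$ is replaced by $g|S|$.*

(iii) *$\beta$ is arbitrary, $\kappa>0$, and $q$ satisfies* (b). *If $\beta,\kappa,A$ are fixed and each row of $q$ is uniformly distributed on the simplex, this holds with probability tending to 1 as $|S|\to\infty$.*

Proof: Part (i) is case (a) with $g=1$. For (ii), add the time modulo $g$ to the state. This preserves (N) and gives case (a). For (iii), the probability that some entry of $q$ is at least $x$ is at most $|S|^2|A|(1-x)^{|S|-1}$. □

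For the expected reward, almost every reward function has a unique optimal action at each state, whatever $q$ and $\beta$ are. The last theorem shows that CVaR behaves differently above $\beta=1/2$.

**Theorem 3.2** *Let $\kappa=0$ and let $\beta\in(1/2,1)$ be rational.*

(i) *There are a nine-state transition law satisfying* (N), *an initial distribution and a nonempty open set of costs with the following property. For all these costs the ties fill an interval, and for all $\gamma\in(1/4,3/4)$ two risk-optimal policies differ at time 0, at a position of positive probability that is not safe.*

(ii) *No algorithm outputs risk-optimal actions for every transition law satisfying* (N), *every $\nu$ and almost every $(c,\gamma)$.*

Proof: We use unnormalized costs. By the rational root theorem, no sum $\beta+\dots+\beta^m$ equals 1. So there are $n\ge2$ and $\vartheta$ with
$$\beta+\dots+\beta^{n-1}<\vartheta<1<\beta+\dots+\beta^n.$$
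Let $z_*\in(0,\beta)$ solve $z+\dots+z^n=1$, and put $p_*=z_*/\beta$. Choose $v$ with $(1-\beta)\beta^{n+1}v>M$, and put $b_0=\beta^{n+1}v+\vartheta$.

*The model.* A *sink of value $\ell$* is a pair of states. Each has one action, of cost $(1-\beta)\ell$, which moves to either state of the pair with probability $1/2$. There is one decision state $s$, with three actions.

- Action $k\in\{0,1\}$ costs $k$. It stays at $s$ with probability $p$, and otherwise enters a sink of value $\ell_k$, defined by
$$k+\beta p_*v+\beta(1-p_*)\ell_k=v.\tag{12}$$
- The action *stop* costs $v$ and enters a sink of value 0.

The distribution $\nu$ gives mass $1/4$ to $s$ and mass $3/4$ to a fourth sink, of value $b_0$. Condition (N) holds for $0<p<1$. Since $k+\beta v<v$, we have $\ell_k>v$.

*Good words.* Take $p=p_*$. By (12), every policy has expected loss $v$ from $s$. Hence
$$E^s(L-b_0)^+=v-b_0+E^s(b_0-L)^+.\tag{13}$$
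A deterministic policy from $s$ is either an infinite binary word or a word $k_0\dots k_{t-1}$ followed by *stop*. The smallest loss that a finite word can produce is $\sum_{j<t}\beta^jk_j+\beta^tv$. Call the word *good* if this exceeds $b_0$. By the choice of $v$ and $\vartheta$, the good words are exactly

- all words of length at most $n$, and
- the words of length $n+1$ with $k_0=1$ or $k_1=\dots=k_n=1$.

Every other word, finite or infinite, has $P(L<b_0)>0$. The good words are finitely many isolated points in the compact space of deterministic policies. So the last term in (13) is bounded away from zero on all other words.

*A persistent tie.* Add $\varepsilon$ to the cost of *stop* and $\varepsilon^2$ to the cost of action 1. A good word of length $t$ now has
$$E^s(L-b_0)^+=v-b_0+\varepsilon z_*^{\,t}+\varepsilon^2\sum_{j<t}z_*^{\,j}k_j .$$
Fix a sufficiently small $\varepsilon>0$. Then the two words $10^n$ and $01^n$ beat all others by a positive margin. This margin, and the property that both words have $L>b$ surely, persist for all $(p,c,b)$ in a neighborhood of the present values.

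In that neighborhood, the value of $10^n$ minus the value of $01^n$ equals
$$(1-z-\dots-z^n)(d_1-d_0),\qquad z=\beta p.\tag{14}$$
Here $d_k$ is $c(s,k)$ plus $\beta(1-p)$ times the expected loss on entering the sink of action $k$. At the center, $d_1-d_0=\varepsilon^2$, so we may assume that it is positive throughout. At $p=p_*$, expression (14) vanishes for all $c$ and $b$ in the neighborhood. For $p<p_*$ the only optimal first action is 0, and for $p>p_*$ it is 1.

Shrink the open set of costs so that the loss from the fourth sink always lies in a closed subinterval of the allowed budgets. For $\gamma\in(1/4,3/4)$, every $\gamma$-quantile of every policy lies in that subinterval. So does $B(\gamma)$. This proves (i).

*No algorithm.* Suppose that an algorithm as in (ii) exists. Take a sequence $p_m\to p_*$ that approaches from both sides. Choose $(c,\gamma)$ in the open set above so that the algorithm is correct for $p_*$ and for every $p_m$. This excludes only a null set. With parameter $p_*$ and $X_0=s$, it outputs an action after finitely many requests. The same answers are valid for $p_m$ when $m$ is large, so it outputs the same action on both sides of $p_*$. This contradicts (14). □

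## 4 Concluding Remarks

Under (R) and (N), the existence theorem of [15] becomes constructive for almost all rewards and all but countably many levels. The optimal policy is described by finitely many thresholds and one initial budget, it is essentially unique, and its actions can be computed exactly.

The results have three limits. They do not certify that a given reward function is outside the exceptional null set. The constants in Theorem 3.1 depend on the model, so the running time is not shown to be polynomial in its size. Finally, the transition law in Theorem 3.2 is specially tuned. For pure CVaR with stationary rewards and $\beta\ge1/2$, we have not decided whether uniqueness holds for almost every triple $(q,r,\gamma)$.

## References

[1] Akbarzadeh, N., and A. Mahajan, Conditions for indexability of restless bandits and an $O(K^3)$ algorithm to compute Whittle index, *Advances in Applied Probability*, vol.54, pp.1164–1192, 2022.

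[2] Bäuerle, N., and J. Ott, Markov decision processes with average-value-at-risk criteria, *Mathematical Methods of Operations Research*, vol.74, pp.361–379, 2011.

[3] Bean, J.C., and R.L. Smith, Conditions for the existence of planning horizons, *Mathematics of Operations Research*, vol.9, pp.391–401, 1984.

[4] Beier, R., and B. Vöcking, Random knapsack in expected polynomial time, *Journal of Computer and System Sciences*, vol.69, pp.306–329, 2004.

[5] Chow, Y., A. Tamar, S. Mannor, and M. Pavone, Risk-sensitive and robust decision-making: a CVaR optimization approach, arXiv:1506.02188, 2015.

[6] Evans, L.C., and R.F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

[7] Hau, J.L., E. Delage, M. Ghavamzadeh, and M. Petrik, On dynamic programming decompositions of static risk measures in Markov decision processes, arXiv:2304.12477, 2023.

[8] Křetínský, J., and T. Meggendorfer, Conditional value-at-risk for reachability and mean payoff in Markov decision processes, arXiv:1805.02946, 2018.

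[9] Meggendorfer, T., Risk-aware stochastic shortest path, arXiv:2203.01640, 2022.

[10] Muni, A., V. Taboga, E. Derman, P.-L. Bacon, and E. Delage, Reward redistribution for CVaR MDPs using a Bellman operator on L-infinity, arXiv:2602.03778, 2026.

[11] Piribauer, J., and C. Baier, Positivity-hardness results on Markov decision processes, *TheoretiCS*, vol.3, article 9, 2024.

[12] Rockafellar, R.T., and S. Uryasev, Conditional value-at-risk for general loss distributions, *Journal of Banking and Finance*, vol.26, pp.1443–1471, 2002.

[13] Ryan, S.M., and J.C. Bean, Degeneracy in infinite horizon optimization, *Mathematical Programming*, vol.43, pp.305–316, 1989.

[14] Wu, C., and Y. Lin, Minimizing risk models in Markov decision processes with policies depending on target values, *Journal of Mathematical Analysis and Applications*, vol.231, pp.47–67, 1999.

[15] Yang, B., Conditional value-at-risk minimization in finite state Markov decision processes: continuity and compactness, *Journal of Uncertain Systems*, vol.7, no.1, pp.50–57, 2013.
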